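# Hierarchies of Static Admission Policies in Loss Models with Exponential Service

Claude

*Autonomous unpublished manuscript*

We consider an overloaded loss system with $c$ servers, several groups of customers and exponential service times. The servers are divided into a primary facility and $L-1$ successive back-ups. Admission is static: the only state information used is whether a facility has an idle server. Under a nondegeneracy condition, the best undivided system is known to fall short of the fluid bound by order $\sqrt c$. We show that, for fixed $L\ge2$, a hierarchy reduces this regret to order $c^{1/(L+1-\beta)}$, up to logarithmic factors when $L\ge3$. Here $\beta\in(0,1)$ is an explicit arctangent of the traffic mix. With $O(\log c)$ facilities the regret is $O(\log c)$, the order attained by optimal dynamic control. When the groups have equal mean service times, we prove that neither the exponent nor this logarithmic number of facilities can be improved.

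(*Multichannel Queues; Admission Control; Overflow; Coupled Processors*)

## 1. Introduction

A static admission policy looks only at the group of an arriving customer and at whether some server is idle. Carrizosa, Conde and Muñoz-Márquez (1998) showed that the best such policy for a loss system is a $c\mu$-rule. Their motivation was a primary facility supported by an outside back-up.

We ask what is gained when the $c$ servers are themselves arranged as a primary facility and a chain of back-ups, all operated statically. With one group of customers nothing is gained. With several groups, valuable customers can be allowed to overflow while the others are given a single chance.

We measure a policy by its regret, the amount by which its reward rate falls short of the fluid bound, as $c$ and the arrival rates grow together. In the overloaded nondegenerate case, the two extremes are known. Static policies for an undivided system have regret of order $\sqrt c$ (Levi and Radovanović 2010, Balseiro et al. 2023; see Elmachtoub and Shi 2023 for guarantees at fixed $c$). Optimal dynamic policies, which count the idle servers, have regret of order $\log c$ (Morrison 2010, Xie et al. 2025; see also Bray 2026). Layered overflow systems have been studied through bounds and approximations for a given design (Jonckheere and Leskelä 2007, Chan et al. 2016). We know of no earlier result on the regret of the best design.

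A first guess runs as follows. An overloaded facility with $m$ idle servers on average is full a fraction of about $1/m$ of the time. If the $L$ facilities were independent, the regret would be about $m+c/m^L$, whose minimum has order $c^{1/(L+1)}$. But the overflow of the first facility arrives in bursts, and these tend to fill the second exactly when it is needed. For equal mean service times we prove that this dependence cannot be avoided, and that it costs exactly a fraction $\beta$ of one level in the exponent. The hierarchies attaining that exponent work for arbitrary means.

The idle servers of two facilities behave like the coupled processors of Fayolle and Iasnogorodski (1979), and we borrow their reduction to a boundary value problem on a circle. See also Knessl and Morrison (2003) and Boxma and Ivanovs (2013). It is known from Varadhan and Williams (1985) and Aspandiiarov et al. (1996) that reflection angles govern the visits of a planar process to a corner. Our problem needs, in addition, estimates that are uniform over all designs and that extend to any number of facilities.

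Section 2 states the model and the results. Section 3 analyzes an auxiliary chain, which yields the constructions of §4 and the lower bounds of §5. Open questions are collected in §6, and three technical proofs are in the appendix.

## 2. The Model

Customers of group $i=1,\dots,n$ arrive in independent Poisson streams with rates $\lambda_i=\alpha_ic>0$. Their service times are independent and exponential with mean $s_i$. Serving one of them, instead of losing it, saves $\Delta_i>0$. Put $\rho_i=\lambda_is_i$ and $w_i=\Delta_i/s_i$. The numbers $\alpha_i,s_i,\Delta_i$ are fixed and $c\to\infty$. The letters $C$ and $\kappa$ denote positive constants, independent of $c$, that may change from line to line.

ASSUMPTION A1. *We have $w_1>\dots>w_n$, and for some $k\ge2$,*
$$\sum_{i<k}\rho_i<c<\sum_{i\le k}\rho_i .$$

This is assumed throughout. We call the groups $i<k$ *preferred* and group $k$ *marginal*. The next assumption is used only for lower bounds.

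ASSUMPTION A2. *We have $s_1=\dots=s_n$.*

A *hierarchy of depth $L$* consists of facility sizes $c_1,\dots,c_L\ge1$ with sum $c$ and, for each group, a probability distribution on the subsets of $\{1,\dots,L\}$. Each arrival independently draws a subset, its *list*, from the distribution of its group. It is served at the lowest-numbered facility on its list that has an idle server, and is lost if there is none.

For $L=1$ these are the policies of Carrizosa et al. (1998). Letting each facility apply such a policy to the customers left by its predecessors is also a special case.

In steady state, let $I_\ell$ be the number of idle servers at facility $\ell$, and let $y_i$ be the mean number of group $i$ customers in service. By Little's law the reward rate is $\sum_iw_iy_i$. The fluid bound is $w_kc+\sum_{i<k}(w_i-w_k)\rho_i$. The *regret* is their difference,
$$w_k\sum_\ell EI_\ell+\sum_{i<k}(w_i-w_k)(\rho_i-y_i)+\sum_{i>k}(w_k-w_i)y_i, \tag{2.1}$$
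in which every term is nonnegative. Let $R_L(c)$ be the infimum of the regret over hierarchies of depth $L$.

Define
$$p=\sum_{i<k}\lambda_i,\qquad \Lambda=p+\frac{c-\sum_{i<k}\rho_i}{s_k},\qquad u=\frac p\Lambda .$$
Thus $u\in(0,1)$ is the share of preferred customers among those served in the fluid solution. Finally, put
$$\gamma=\max\{u,\tfrac12\},\qquad \beta=\frac2\pi\arctan\frac{u}{\sqrt{\gamma(1-\gamma)}}\in(0,1).$$

THEOREM 2.1. *Fix $L\ge2$.*

*(a) Under A1,*
$$R_L(c)=O\big(c^{1/(L+1-\beta)}(\log c)^{(L-2)/(1-\beta)}\big).$$

*(b) Under A1 and A2, $R_L(c)=\Omega\big(c^{1/(L+1-\beta)}\big)$. In particular, $R_2(c)=\Theta\big(c^{1/(3-\beta)}\big)$.*

THEOREM 2.2. *(a) Under A1, there are hierarchies of depth $\lceil\log_2c\rceil+3$ with regret $O(\log c)$.*

*(b) Under A1 and A2, any sequence of hierarchies with regret $O(\log c)$ has depth $\Omega(\log c)$.*

EXAMPLE 2.1. Take two groups with $s_1=s_2=1$, $\lambda_1=c/2$, $\lambda_2=c$ and $\Delta_1>\Delta_2$. Then $\beta=1/2$. The optimal regret exponents for one, two, three and four facilities are $1/2$, $2/5$, $2/7$ and $2/9$.

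## 3. A Model with Constant Completion Rates

We shall compare the idle servers with a Markov chain $J$ on $\mathbb Z_+^L$, driven by the following independent Poisson streams.

- A *creation* stream of rate $\nu_\ell>0$ adds one to $J_\ell$.
- A *private* stream removes one from $J_\ell$, if possible. Its rate is $a_1-q$ for $\ell=1$ and $a_\ell$ for $\ell\ge2$.
- A *common* stream of rate $q\in(0,a_1]$ removes one from the first nonzero coordinate, if there is one.

All these maps preserve the componentwise order, and the first $\ell$ coordinates form a Markov chain. We call $\delta_\ell=1-\nu_\ell/a_\ell$ the *slack* of level $\ell$. If $\delta_\ell>0$, then $J_\ell$ is dominated by an $M/M/1$ queue with load $1-\delta_\ell$, with equality for $\ell=1$. Our interest is in the stationary probabilities
$$B_\ell=P(J_1=\dots=J_\ell=0).$$
The generator $\mathcal Q$ has bounded rates, so $E\,\mathcal Qf(J)=0$ for every integrable $f$.

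LEMMA 3.1. *Let $L=2$, $\delta_1>0$, $0<a_2\le\nu_2$ and $g=a_2-\nu_2+q\delta_1>0$. Then*
$$B_2\ge\frac{g}{a_2+q}\Big(\frac{\delta_1}4\Big)^{1-b},\qquad b=\frac2\pi\arctan\frac q{\sqrt{\nu_1\nu_2}} .$$

PROOF. Removal attempts reach $J_2$ at mean rate $a_2+q\delta_1>\nu_2$, so the chain is stable (Loynes 1962). Put $r=\sqrt{1-\delta_1}$ and
$$G(x)=E\big[(a_2+q\mathbf 1_{J_1=0})x^{J_1};\,J_2=0\big],\qquad H(y)=E\big[y^{J_2};\,J_1=0\big].$$
The function $G$ is analytic for $|x|<r^{-2}$, and $G(0)=(a_2+q)B_2$. Also $G(1)$ is the rate of unsuccessful attempts on $J_2$, which is $g$ by flow balance.

Let $x=e^{\mathrm i\phi}/r$, $0<y<1$ and $\eta=1/y-1$. Note that
$$\nu_1(x-1)+a_1(1/x-1)=-a_1|1-re^{\mathrm i\phi}|^2. \tag{3.1}$$
Stationarity, applied to $x^{J_1}y^{J_2}$, gives
$$\big[\eta(a_2-\nu_2y)-a_1|1-re^{\mathrm i\phi}|^2\big]E\big[x^{J_1}y^{J_2}\big]+\big[q\eta+a_1(1-re^{-\mathrm i\phi})\big]H(y)=\eta G(x).$$
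As $y$ runs from $0$ to $1$, the expression $\eta(a_2-\nu_2y)$ runs from $\infty$ to $0$. We may therefore choose $y$ so that the first bracket vanishes. Since $a_2\le\nu_2$, this choice satisfies
$$a_1\sin^2\phi\le a_1|1-re^{\mathrm i\phi}|^2=\eta(a_2-\nu_2y)\le\nu_2\eta^2 .$$
Hence
$$\operatorname{Re}G(x)\ge qH(y)>0,\qquad |\operatorname{Im}G(x)|=\frac{a_1r|\sin\phi|}{\eta}H(y)\le\sqrt{\nu_1\nu_2}\,H(y).$$

So $\operatorname{Re}G>0$ and $|\arg G|\le(1-b)\pi/2$ on the circle $|x|=1/r$. By the maximum principle the same holds in the disc, where $G^{1/(1-b)}$ is thus analytic with nonnegative real part. Harnack's inequality at $x=1$ gives
$$G(0)\ge G(1)\Big(\frac{1-r}{1+r}\Big)^{1-b}\ge g\Big(\frac{\delta_1}4\Big)^{1-b}.\qquad\square$$

For upper bounds we add one level at a time. In the rest of this section all slacks are positive. Let $P_\ell(t)$ be the probability that the first $\ell$ coordinates vanish at time $t$ when $J(0)=0$, and put
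$$\omega_\ell(\theta)=\int_0^\infty\theta e^{-\theta t}P_\ell(t)\,dt .$$
By monotonicity of the chain, $P_\ell(t)$ is nonincreasing in $t$. Hence $\omega_\ell(\theta)$ is nondecreasing, while $\omega_\ell(\theta)/\theta$ is nonincreasing.

LEMMA 3.2. *Let $\ell\ge2$, $a=a_\ell$ and $\delta=\delta_\ell\le1/2$. With an absolute constant $C$,*
$$\frac{B_\ell}{B_{\ell-1}}\le C\delta\exp\Big(\frac2\pi\int_\delta^1\arctan X_\ell(\phi)\,\frac{d\phi}\phi\Big),\qquad X_\ell(\phi)=\frac{q\,\omega_{\ell-1}(a\phi^2)}{a\phi}.$$

PROOF. Let $Z=(J_1,\dots,J_{\ell-1})$, $r=\sqrt{1-\delta}$ and $H(y)=E[y^{J_\ell};Z=0]$. Then $H$ is analytic for $|y|<r^{-2}$, with $H(0)=B_\ell$ and $H(1)=B_{\ell-1}$.

Take $y=e^{\mathrm i\phi}/r$, $\eta=1/y-1$ and $d=|1-re^{\mathrm i\phi}|^2$, and define
$$W(z)=\int_0^\infty e^{-adt}P_z(Z(t)=0)\,dt .$$
This function is bounded and satisfies $\mathcal QW=adW-\mathbf 1_{z=0}$. As in (3.1), $\nu_\ell(y-1)+a\eta=-ad$. Stationarity, applied to $W(Z)y^{J_\ell}$, therefore gives
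$$(q\eta W(0)-1)H(y)=\eta\Gamma,\qquad \Gamma=E\big[(a+q\mathbf 1_{Z=0})W(Z);\,J_\ell=0\big]>0.$$
Since $-1/\eta=(1-re^{\mathrm i\phi})/d$, this reads
$$H(y)=\frac{\Gamma d}{(q/a)\,\omega_{\ell-1}(ad)+1-re^{\mathrm i\phi}} .$$
Thus $\operatorname{Re}H>0$ on the circle $|y|=1/r$, and hence in the disc. For $0<\phi<\pi$, the argument $\psi(\phi)$ of $H(y)$ lies in $(0,\pi/2)$ and satisfies
$$\cot\psi=\frac{(q/a)\,\omega_{\ell-1}(ad)+1-r\cos\phi}{r\sin\phi}.$$

Write $\log H(z/r)=\sum_j\xi_jz^j$, with real coefficients. Then $\psi=\sum_j\xi_j\sin j\phi$. Also $r\sin\phi/d=\sum_jr^j\sin j\phi$. By orthogonality,
$$\log\frac{B_{\ell-1}}{B_\ell}=\sum_{j\ge1}\xi_jr^j=\frac2\pi\int_0^\pi\psi(\phi)\frac{r\sin\phi}{d}\,d\phi. \tag{3.2}$$

The integrand is nonnegative, so we may restrict the integral to $\delta\le\phi\le1$. There, with $\epsilon=\phi+\delta/\phi\le2$,
$$d\le\delta^2+\phi^2\le(1+\epsilon)\phi^2,\qquad \frac{\phi}{r\sin\phi}\le1+C\epsilon,\qquad 1-r\cos\phi\le\epsilon\phi .$$
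The two monotonicity properties of $\omega_{\ell-1}$ now give $\cot\psi\le(1+C\epsilon)X_\ell+C\epsilon$. The integrand of (3.2) is therefore at least
$$\frac{\pi/2-\arctan X_\ell-C\epsilon}{\phi}.$$
Since $\int_\delta^1\epsilon\,d\phi/\phi\le2$, the lemma follows. □

The next lemma shows that, when all rates have order $c$, only the second level loses a power of the slack.

LEMMA 3.3. *Let $M\ge1$, $q,a_1,a_2\in[c/M,Mc]$ and $b=\frac2\pi\arctan\big(q/\sqrt{a_1a_2}\big)$. Let $\ell\ge2$, and suppose that $a_j\le Mc$ and $\delta_j\le\delta\le1/2$ for all $j\le\ell$. Then, with $C$ depending only on $M$,*
$$B_\ell\le C^\ell\,\delta^{\ell-b}\prod_{j=3}^\ell\Big(\frac{Mc}{a_j}\Big)^{1/(1-b)}. \tag{3.3}$$
*If moreover $\ell=3$ and $a_3\ge c/M$, then*
$$\omega_3(\theta)\le C(\delta^2+\theta/c)\quad\text{for all }\theta>0. \tag{3.4}$$

The proof is in the appendix.

## 4. Finding a Good Hierarchy

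Fix a constant $\delta_*\in(0,1/2]$ with $c/(1-\delta_*/2)\le\sum_{i\le k}\rho_i$. Take sizes with $c_1\ge\sum_{i<k}\rho_i$, and numbers $\delta_\ell\in(0,\delta_*]$. The corresponding *standard hierarchy* assigns lists as follows.

- Preferred customers receive the full list.
- Groups beyond $k$ receive the empty list.
- Marginal customers receive a singleton or the empty list. The probabilities are chosen so that the customers whose lists begin with $\ell$ offer a total load of $c_\ell/(1-\delta_\ell/2)$.

The conditions on $c_1$ and $\delta_*$ make this choice possible. Let $a_\ell$ be the arrival rate of the customers whose lists begin with $\ell$. We associate with the hierarchy the chain of §3 having these rates $a_\ell$, slacks $\delta_\ell$, and $q=p$.

LEMMA 4.1. *Fix $\sigma<1/2$. There is a constant $K\ge1$ such that, for large $c$, every standard hierarchy with*
$$\delta_1\ge c^{-\sigma},\qquad \delta_\ell c_\ell\ge K\delta_1c\quad(\ell\ge2) \tag{4.1}$$
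*has regret at most $C\big(\sum_\ell1/\delta_\ell+cB_L\big)$. The constants do not depend on $L$.*

The proof is in the appendix.

In both constructions below, the back-ups receive $h=\lfloor(1-\gamma)\Lambda s_k\rfloor$ servers in total, and $c_1=c-h$. This is allowed because $\gamma\ge u$ and $(1-u)\Lambda s_k=c-\sum_{i<k}\rho_i$.

PROOF OF THEOREM 2.1(a). Let $c_\ell=\lfloor c/\log c\rfloor$ for $\ell\ge3$, and give the remaining back-up servers to facility 2. Put
$$\delta_2=\dots=\delta_L=\delta=c^{-1/(L+1-\beta)},\qquad \delta_1=\frac{\delta}{Kc}\min_{\ell\ge2}c_\ell .$$
Since $L+1-\beta>2$, condition (4.1) holds for some $\sigma<1/2$. Moreover,
$$a_1=\gamma\Lambda+O(c/\log c),\qquad a_2=(1-\gamma)\Lambda+O(c/\log c).$$
Thus $b=\beta+O(1/\log c)$ in Lemma 3.3, and replacing $b$ by $\beta$ changes (3.3) by a bounded factor. We obtain
$$cB_L\le Cc\,\delta^{L-\beta}(\log c)^{(L-2)/(1-\beta)}=C\delta^{-1}(\log c)^{(L-2)/(1-\beta)}.$$
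The sum $\sum_\ell1/\delta_\ell$ is $O(1/\delta)$ if $L=2$ and $O(\delta^{-1}\log c)$ if $L\ge3$. Lemma 4.1 completes the proof. □

PROOF OF THEOREM 2.2(a). Let $N=\lceil\log_2c\rceil$ and $L=N+3$. Take $c_3=\lfloor h/3\rfloor$ and $c_\ell=\lfloor h/(3N)\rfloor$ for $\ell\ge4$, and give the remaining back-up servers to facility 2.

Let $\delta_2=\delta_3=1/N$. For $\ell\ge4$ let $\delta_\ell=\delta_0$, a constant at most $\delta_*$ that is chosen below. Let $\delta_1=\kappa/N$, with $\kappa\le1$ small enough, given $\delta_0$, for (4.1) to hold.

For $\ell\ge4$ we have $\omega_{\ell-1}\le\omega_3$, and $a_\ell$ has order $c/N$. So (3.4) gives
$$X_\ell(\phi)\le C\Big(\phi+\frac1{N\phi}\Big),$$
with $C$ independent of $\delta_0$. Once $N\ge1/\delta_0$, the integral in Lemma 3.2 is at most $2C$. Hence $B_\ell/B_{\ell-1}\le C'\delta_0$, with $C'$ independent of $\delta_0$ and $\ell$.

Choose $\delta_0\le1/(2C')$. Then $B_L\le2^{-N}\le1/c$ and $\sum_\ell1/\delta_\ell=O(N)$, and Lemma 4.1 applies. □

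## 5. Lower Bounds

In this section A2 holds, and we choose the time unit so that $s_i=1$. Then $p=uc$. Consider an arbitrary hierarchy.

The vector $I$ is now a Markov chain. It is stochastically monotone, since arrivals act by order-preserving maps and $I_\ell$ increases at the rate $c_\ell-I_\ell$, which depends on $I_\ell$ alone. Its jumps join comparable states. Harris (1977) proved that a finite chain with these two properties, started from a fixed state, has an *associated* law at all times: increasing functions of the state are nonnegatively correlated. The stationary law of $I$ is therefore associated.

Put $m_\ell=1+EI_\ell$. The next lemma holds however bursty the overflow reaching facility $\ell$ may be.

LEMMA 5.1. *There is an absolute constant $K_0$ such that $c_\ell\ge K_0m_\ell^2$ implies $P(I_\ell=0)\ge1/(4m_\ell)$.*

The proof is in the appendix.

Let $p_S$ be the arrival rate of preferred customers with list $S$. Those not admitted at facilities $1,\dots,j$ have rate
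$$f_j(S)=p_S\,P(I_\ell=0\text{ for all }\ell\in S\text{ with }\ell\le j).$$
Define
$$m=1+\sum_\ell EI_\ell+\sum_Sf_L(S).$$
By (2.1), the regret is at least $\kappa(m-1)$.

Fix $S$ and $\ell\in S$. If $c_\ell\ge K_0m_\ell^2$, association and Lemma 5.1 give $f_{\ell-1}\le4m_\ell f_\ell$. Otherwise, facility $\ell$ admits customers at a rate of at most $c_\ell$, so $f_{\ell-1}\le f_\ell+K_0m_\ell m$. In both cases
$$f_{\ell-1}+m\le C_0m_\ell(f_\ell+m),\qquad C_0=K_0+4.$$
For $\ell\notin S$ we have $f_{\ell-1}=f_\ell$. Since $f_L\le m$, it follows that
$$f_j(S)\le2m\prod_{\ell\in S,\ \ell>j}C_0m_\ell,\qquad 0\le j\le L. \tag{5.1}$$

PROOF OF THEOREM 2.2(b). Sum (5.1) over $S$ with $j=0$. The inequality of arithmetic and geometric means gives
$$uc\le2m\prod_\ell(1+C_0m_\ell)\le2m\big(2C_0(1+m/L)\big)^L .$$
If $m=O(\log c)$ and $L=o(\log c)$ along a subsequence, the right side is $c^{o(1)}$, a contradiction. □

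PROOF OF THEOREM 2.1(b). Fix $\sigma$ with $1/(L+1-\beta)<\sigma<1/L$. We may assume $m\le c^\sigma$, since otherwise there is nothing to prove. Then $m^2\le m^L\le c^{\sigma L}=o(c)$.

*Step 1: almost all preferred customers have the full list.* Let $F=\{1,\dots,L\}$. By (5.1), $p_S\le Cm^L$ for $S\ne F$, and
$$f_1(F)\le Cm^L,\qquad f_2(F)\le Cm^{L-1}. \tag{5.2}$$
Counting all groups, let $a_1$ be the rate of lists containing 1, $q$ the rate of lists containing both 1 and 2, and $a_2$ the rate of lists containing 2 but not 1. These rates are $O(c)$. Since $q\ge p_F$ and $c_1\ge p_F-f_1(F)$,
$$\min\{p_F,\,q,\,c_1\}\ge uc-O(c^{\sigma L}). \tag{5.3}$$

*Step 2: the first two facilities are overloaded.* By (5.3), Lemma 5.1 applies to facility 1. Flow balance there reads $a_1P(I_1>0)=c_1-EI_1$. Hence, for large $c$,
$$\delta_1:=1-\frac{c_1}{a_1}=P(I_1=0)-\frac{EI_1}{a_1}\ge\frac1{5m}.$$

Put $g_0=a_2-c_2+q\delta_1$, $\zeta=q/a_1\in[\kappa,1]$ and $Y=I_2+\zeta I_1$. The drift of $Y$ is
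$$c_2-I_2-(a_2+q\mathbf 1_{I_1=0})\mathbf 1_{I_2>0}+\zeta(c_1-I_1)-q\mathbf 1_{I_1>0}\ \ge\ -g_0-Y .$$
Let $\Phi$ be a convex function with $\Phi'(y)=\min\{y,4m\}$. Keep the second-order term for completions at facility 1, and use convexity for all other jumps. The drift of $\Phi(Y)$ is then at least
$$-\Phi'(Y)(g_0+Y)+\tfrac12\zeta^2(c_1-I_1)\mathbf 1_{Y\le3m}.$$
Since $EY\le m$, the event $\{Y\le3m\}$ has probability at least $2/3$, and on it $I_1\le c_1/2$. The stationary mean drift is zero, so
$$\kappa c\le m\max\{g_0,0\}+4m^2 .$$
Thus $g_0\ge\kappa c/m$.

*Step 3: they are often full together.* The pair $(I_1,I_2)$ is stochastically dominated by the chain of §3 with $\nu_1=c_1$, $\nu_2=c_2$ and rates $a_1$, $\min\{a_2,c_2\}$ and $q$. For that chain, $g=\min\{g_0,q\delta_1\}\ge\kappa c/m$. Lemma 3.1 gives
$$P(I_1=I_2=0)\ge\kappa\,m^{b-2},\qquad b=\frac2\pi\arctan\frac q{\sqrt{c_1c_2}} .$$
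The case $a_2=0$ follows by continuity in $a_2$ of the stationary law of the finite chain $(I_1,I_2)$. Since $f_2(F)=p_FP(I_1=I_2=0)$, (5.2) and (5.3) yield
$$m^{L+1-b}\ge\kappa c. \tag{5.4}$$

*Step 4: no division of the servers makes $b$ appreciably smaller than $\beta$.* By (5.3),
$$\frac{c_1c_2}{c^2}\le\frac{c_1}c\Big(1-\frac{c_1}c\Big)\le\gamma(1-\gamma)+O(c^{\sigma L-1}).$$
Together with the bound on $q$, this gives $b\ge\beta-O(c^{\sigma L-1})$. Hence $m^{\beta-b}\le C$, and (5.4) gives $m^{L+1-\beta}\ge\kappa c$. □

The proof also determines how the servers must be divided.

COROLLARY 5.1. *Assume A1 and A2, and fix $L\ge2$. If a sequence of hierarchies of depth $L$ has regret at most $c^{1/(L+1-\beta)+o(1)}$, then $c_1/c\to\gamma$ and $c_2/c\to1-\gamma$.*

PROOF. By (5.4), $\limsup b\le\beta$. Then (5.3) gives $\liminf c_1c_2/c^2\ge\gamma(1-\gamma)$ and $\liminf c_1/c\ge u$. Since $c_1+c_2\le c$, the only possible limit point of $(c_1/c,c_2/c)$ is $(\gamma,1-\gamma)$. □

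REMARK 5.1. If preferred customers need at most half of the servers, then $\gamma=1/2$. Under A2, the optimal exponent then requires the first back-up to be asymptotically as large as the primary facility, whatever the surcharges satisfying A1.

## 6. Conclusions

Under A1 and with exponential service times, one back-up already reduces the regret of static admission by a power of $c$, and logarithmically many reach the order of dynamic control. For equal mean service times we have determined the optimal exponent at every fixed depth, and the division of servers it requires.

The lower bounds are not proved for unequal means, where the idle counts no longer form a monotone Markov chain. For $L\ge3$ a logarithmic factor separates the two bounds. General service distributions, and lists that visit the facilities in different orders, have not been treated.

## Appendix

PROOF OF LEMMA 3.3. Lowering a creation rate increases $B_j$ and $P_j(t)$. We may therefore take all slacks equal to $\delta$, keeping the $a_j$ fixed.

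*The second level.* The number $\omega=\omega_1(\theta)$ is the stationary probability of $0$ in an $M/M/1$ queue that is emptied at rate $\theta$. Its stationary law is geometric, and balance at $0$ reads $\nu_1\omega=(a_1\omega+\theta)(1-\omega)$. Hence $\nu_1\omega^2\le\delta a_1\omega+\theta$, and
$$\omega_1(\theta)\le2\delta+(1+\delta)\sqrt{\theta/a_1}.$$
Thus $X_2(\phi)\le q/\sqrt{a_1a_2}+C\delta/\phi$. Since $B_1=\delta$, Lemma 3.2 gives $B_2\le C\delta^{2-b}$.

*From stationary to transient bounds.* Let $j\le3$, $a_1,\dots,a_j\in[c/M,Mc]$ and $0<\chi\le3$. We claim that if $B_j\le C\delta^\chi$ for every common slack $\delta\le1/2$, then
$$P_j(t)\le C\big(\delta+(ct)^{-1/2}\big)^\chi. \tag{7.1}$$

Put $\delta'=\max\{\delta,K_1(ct)^{-1/2}\}$, with $K_1$ a large constant. If $\delta'>1/2$ the claim is trivial. Otherwise raise the slacks to $\delta'$. Drive two copies of the first $j$ coordinates with the same streams, one stationary and one started at $0$.

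Let $\mathcal E$ be the event that the second copy is at $0$ at time $t$. Divide $[0,t]$ into $j$ equal intervals. Let $\mathcal E'$ be the event that, for each $i\le j$, coordinate $i$ of the stationary copy vanishes at some time in the $i$th interval. The copies are ordered, so on $\mathcal E'$ they merge one coordinate after another.

Both events are preserved by adding removal points and by deleting creation points. Two events that are increasing in one part of a Poisson process and decreasing in the rest are nonnegatively correlated (the Harris–FKG inequality; Last and Penrose 2017, Theorem 20.4). Apply this given the initial state of the stationary copy, which is independent of $\mathcal E$. We get
$$C\delta'^\chi\ge P(\mathcal E\cap\mathcal E')\ge P_j(t)\,P(\mathcal E').$$

While positive, coordinate $i$ is reduced by every point of a Poisson stream of rate $a_i$. The excess of these points over the creations in the $i$th interval has mean $\delta'a_it/j$ and variance at most $2a_it/j$. If the coordinate does not vanish there, this excess is less than its value at the start of the interval, whose mean is at most $1/\delta'$. The inequalities of Chebyshev and Markov give
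$$1-P(\mathcal E')\le\frac C{\delta'^2ct}\le\frac C{K_1^2}\le\frac12$$
for large $K_1$. This proves (7.1).

*Deeper levels.* The number $b$ is bounded away from $0$ and $1$ in terms of $M$. By (7.1) with $j=2$ and $\chi=2-b$,
$$\omega_2(\theta)\le C\big(\delta+\sqrt{\theta/c}\big)^{2-b}.$$
For $j\ge3$ we have $\omega_{j-1}\le\omega_2$. So for $\phi\ge\delta$ we get $X_j(\phi)\le A\phi^{1-b}$, where $A=CMc/a_j\ge1$. Therefore
$$\frac2\pi\int_\delta^1\arctan X_j\,\frac{d\phi}\phi\le\int_0^1\min\{1,A\phi^{1-b}\}\frac{d\phi}\phi=\frac{1+\log A}{1-b}.$$
Lemma 3.2 now gives (3.3).

If $a_3\ge c/M$, then (3.3) allows us to use (7.1) with $j=3$ and $\chi=3-b>2$. Hence
$$P_3(t)\le C\delta^2+\min\{1,C(ct)^{-(3-b)/2}\}.$$
The last term has integral at most $C/c$ over $(0,\infty)$, which gives (3.4). □

PROOF OF LEMMA 4.1. Say that an event holds *overwhelmingly* if it fails with probability $O(c^{-A})$ for every $A$, uniformly over the hierarchies considered. The total jump rate of the system is $O(c)$, and in steady state any set of states is entered as often as it is left. So a property of the stationary state that holds overwhelmingly also holds overwhelmingly throughout an interval of length $c^2$.

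Let $D_\ell$ be the current completion rate at facility $\ell$, that is, the sum of $1/s_i$ over its customers. We show that, overwhelmingly,
$$(1-\delta_\ell)a_\ell\le D_\ell\le(1-\delta_\ell/4)a_\ell\quad\text{for all }\ell. \tag{7.2}$$
By (4.1), $\delta_\ell\ge c^{-\sigma}$ and $\delta_\ell a_\ell\ge\kappa c^{1-\sigma}$, which exceeds $\sqrt c$ by a power of $c$.

*Facility 1.* This is an Erlang loss system with load $c_1/(1-\delta_1/2)$. Its product form gives $P(I_1\ge j)\le(1-\delta_1/2)^j$. Thus $EI_1\le2/\delta_1$, and $I_1\le\sqrt c$ overwhelmingly.

Given $I_1$, the group counts are multinomial, with probabilities proportional to the offered loads. Each customer then contributes $(1-\delta_1/2)a_1/c_1$ to $D_1$ on average. Hoeffding's inequality gives (7.2) for $\ell=1$.

*The overflow.* In a unit interval, the number of customers blocked at facility 1 is at most its arrivals, minus its completions, plus the final value of $I_1$. By the preceding paragraph and Poisson tail bounds, this number is overwhelmingly at most $2\delta_1a_1$ in each of the $c$ unit intervals before time $0$.

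The service times of blocked customers are independent of the history of facility 1. Overwhelmingly, everyone present at time $-c$ has left by time $0$. On these events, the number $V$ of preferred customers in the back-ups at time $0$ is at most a sum of conditionally independent indicators with mean at most
$$2\delta_1a_1\sum_{j\ge0}e^{-j/\max_is_i}.$$
By Chernoff's bound, $V\le C\delta_1c$ overwhelmingly.

*The back-ups.* For $\ell\ge2$ we have $c_\ell/s_k=(1-\delta_\ell/2)a_\ell$. If $K$ is large enough, (4.1) therefore gives, overwhelmingly,
$$\big|D_\ell-(1-\delta_\ell/2)a_\ell+I_\ell/s_k\big|\le CV\le\delta_\ell a_\ell/4. \tag{7.3}$$
This proves the upper bound in (7.2).

While that bound holds, $I_\ell$ can be coupled below an $M/M/1$ queue started at $c$, with arrival rate $(1-\delta_\ell/4)a_\ell$ and service rate $a_\ell$. Over a time $c$, the potential services of this queue exceed its arrivals by at least $c^{3/2}$ in mean, and both counts are Poisson with mean $O(c^2)$. Overwhelmingly, it has therefore merged with a stationary copy by time $c$.

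Hence $EI_\ell\le4/\delta_\ell+1$, and $I_\ell\le\sqrt c$ overwhelmingly. The lower bound in (7.2) now follows from (7.3).

*Losses.* Start the chain $J$ at $0$. Use the marginal arrivals as its private streams and the preferred arrivals as its common stream. While (7.2) holds, obtain its creations by thinning the completions; afterwards generate them independently. Then $J\le I$ overwhelmingly throughout $[0,c^2]$.

Apply the preceding drift estimate in $L\le c$ successive intervals of length $c$. It shows that $J$ overwhelmingly merges with a stationary copy, one coordinate after another, by time $c^2$. Thus
$$P(I_1=\dots=I_L=0)\le B_L+O(1/c).$$
Preferred customers are lost only in this event, and groups beyond $k$ are never served. The lemma follows from (2.1). □

PROOF OF LEMMA 5.1. Let $A$ be the stream of customers who try facility $\ell$, and let $Z=(I_1,\dots,I_{\ell-1})$. Neither is affected by the services at facility $\ell$. Let $\mathcal E$ be the event that the stationary process $I_\ell$ vanishes at some time in $[0,1]$. We bound $P(\mathcal E)$ from both sides.

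*Lower bound.* By Markov's inequality, $I_\ell(0)$ and $I_\ell(1)$ are both at most $8m_\ell$ with probability at least $3/4$.

Outside $\mathcal E$ all customers of $A$ are admitted, so $c_\ell-I_\ell(1)=N+N'$. Here $N$ counts the initial customers still present at time 1, and $N'$ counts the customers of $A$ in $(0,1]$ whose service times would extend beyond time 1. Given $I(0)$, these variables are independent, and $N$ is binomial with parameters $c_\ell-I_\ell(0)$ and $e^{-1}$.

If $I_\ell(0)\le8m_\ell$, each value of $N$ has probability at most $C/\sqrt{c_\ell-8m_\ell}$. Therefore, for large $K_0$,
$$1-P(\mathcal E)\le\frac14+\frac{C(8m_\ell+1)}{\sqrt{c_\ell-8m_\ell}}\le\frac12 .$$

*Upper bound.* Give each server of the facility a unit-rate Poisson clock whose rings end any service in progress. The superposition $\Pi$ of these clocks has rate $c_\ell$ and is independent of $(Z,A)$. Define
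$$v_t(z)=P\big(\Pi(0,t']\ge A(0,t']\text{ for all }t'\le t\ \big|\ Z(0)=z\big).$$
Starting from $(Z,I_\ell)=(z,1)$, the probability that $I_\ell$ stays positive for a time $t$ is at most $v_t(z)$. Moreover, $v_t$ is increasing in $z$, since more idle servers upstream mean fewer points of $A$.

Decompose $\mathcal E$ according to the last exit from $0$, and use association:
$$\begin{aligned}P(\mathcal E)&\le P(I_\ell=0)+c_\ell\int_0^1E\big[\mathbf 1_{I_\ell=0}\,v_{1-t}(Z)\big]dt\\&\le P(I_\ell=0)\Big(1+c_\ell\int_0^1Ev_{1-t}(Z)\,dt\Big).\end{aligned}$$

The term $c_\ell\int_0^1Ev_{1-t}(Z)\,dt$ is the mean number of points $t\in(0,1]$ of $\Pi$ such that $\Pi(t,t']\ge A(t,t']$ for all $t'\in[t,1]$. Suppose there are $j\ge1$ such points, and let $t$ be the first. Each of them adds one to $\Pi-A$ that is not lost by time 1, so
$$j\le\Pi[t,1]-A[t,1].$$
The right side is at most $I_\ell(1)$ plus the number of rings at idle servers during $[0,1]$. Each of these two quantities has mean $EI_\ell$. Hence
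$$\tfrac12\le P(\mathcal E)\le P(I_\ell=0)(1+2EI_\ell)\le2m_\ell\,P(I_\ell=0).\qquad\square$$
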